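\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\bR{{\mathbb R}}
\newcommand\bC{{\mathbb C}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\tr{\operatorname{tr}}
\newcommand\rk{\operatorname{rk}}
\newcommand\mes{\operatorname{mes}}
\newcommand\supp{\operatorname{supp}}
\newcommand\diag{\operatorname{diag}}
\newcommand\HS{{\rm HS}}
\newcommand\ep{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}
\Large Girko's Hermitization holds for all random matrices\\ with i.i.d. rows of bounded second moment.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_n$ be an $n\times n$ matrix with i.i.d. rows whose squared norms have bounded expectation. The law of a row is otherwise arbitrary. We prove that the logarithm is uniformly integrable with respect to the singular values of $X_n-z$, on average over $z$. Hence, if the mean singular value distributions of these shifts converge, then the eigenvalue distribution of $X_n$ converges in probability to the measure predicted by Hermitization.
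\end{abstract}

\section{Introduction}
Let $X=X_n$ be an $n\times n$ matrix whose rows $x_1,\ldots,x_n$ are independent copies of a random row vector $x$ in $\bC^n$. The law of $x$ may depend on $n$ in any way, and the normalization is included in $x$. We are interested in the relation between the measures
\[\mu_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i(X)}\quad\text{and}\quad \nu_{n,z}=\frac1n\sum_{i=1}^n\delta_{s_i(X-z)},\quad z\in\bC,\]
where $\lambda_i$ are eigenvalues and $s_i$ are singular values. Girko's Hermitization \cite{G} rests on the identity
\begin{equation}\label{girko}
\int\log|z-\lambda|\,\mu_n(d\lambda)=\int\log s\;\nu_{n,z}(ds).
\end{equation}
It predicts the limit of $\mu_n$ from the weak limits of $\nu_{n,z}$. The prediction fails for general matrices, because a few very small singular values can change the right-hand side of \eqref{girko}; see \cite{BC}.

Weak limits of singular value distributions can be found under very general dependence within the rows. Yaskov \cite{Y1} derived the Marchenko-Pastur theorem from a weak law of large numbers for quadratic forms alone (see also \cite{Y2}). In contrast, the passage to eigenvalues has been justified model by model. For independent entries this was done by Tao and Vu \cite{TV} in the dense i.i.d. case (see also Bai and Hu \cite{BH}), by Rudelson and Tikhomirov \cite{RT} for sparse matrices of growing degree, and by Sah, Sahasrabudhe and Sawhney \cite{SSS1} for Bernoulli matrices of constant mean degree. For dependent entries there are results on Markov matrices \cite{BCC}, log-concave rows \cite{A}, sign vectors with a given sum \cite{NV}, and the class considered in \cite{CP}. The usual tool is a small ball estimate adapted to the model.

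In this paper we show that the i.i.d. structure of the rows and a second moment bound already justify Hermitization. We assume no density, isotropy, concentration or anti-concentration. To our knowledge, no earlier result covers an arbitrary law of the row. Our convergence statements hold in probability, and we give no rate.

\section{Main results}
Our only standing assumption is the following.\\
(M) $\e|x|^2\le M$ for some $M$ and all $n$, where $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{t1}
If $(M)$ holds, then, for every compact set $K\subset\bC$,
\[\lim_{t\to0}\varlimsup_{n\to\infty}\e\int_K\int_{[0,t]}|\log s|\,\nu_{n,z}(ds)\,d^2z=0.\]
\end{theorem}

\begin{theorem}\label{t2}
Let $(M)$ hold.

$(1)$ If $\e\nu_{n,z}$ converges weakly to some $\nu_z$ for almost every $z$, then $\mu_n$ converges weakly in probability to the probability measure $\mu$ determined by
\[\int\log|z-\lambda|\,\mu(d\lambda)=\int\log s\;\nu_z(ds)\quad\text{for almost every }z.\]

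$(2)$ Let $X_n'$ be another sequence of matrices with i.i.d. rows satisfying $(M)$. If $\e\nu_{n,z}-\e\nu'_{n,z}\to0$ vaguely for almost every $z$, then $\mu_n-\mu_n'\to0$ weakly in probability.
\end{theorem}

The rows may be discrete, may have a bounded number of nonzero entries, and may lie in a proper subspace. For example, for Bernoulli$(d/n)$ entries, Theorem \ref{t2} reduces the existence of the limit proved in \cite{SSS1} to the convergence of $\e\nu_{n,z}$.

As an application, consider the assumption of \cite{Y1} with a general covariance.\\
(A) There are positive semi-definite matrices $\Sigma_n$ of bounded spectral norm such that $xA_nx^*-\tr(\Sigma_nA_n)/n\to0$ in probability whenever the complex matrices $A_n$ have bounded spectral norm.

\begin{proposition}\label{p}
Let $(M)$ and $(A)$ hold, and let $X_n'=n^{-1/2}G_n\Sigma_n^{1/2}$, where $G_n$ has i.i.d. standard complex Gaussian entries. Then $\mu_n-\mu'_n\to0$ weakly in probability. If $\Sigma_n=I$, then $\mu_n$ converges in probability to the uniform law on the unit disc.
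\end{proposition}

\noindent{\bf Remark.} Independent rows are not enough for Theorem \ref{t2}, as a nilpotent Jordan block shows. Neither are exchangeable rows. Indeed, erase $\lfloor\sqrt n\rfloor$ columns of a uniform permutation matrix. Hermitization still predicts the uniform law on the unit circle. However, only $O(\sqrt n)$ indices lie on surviving cycles on average, so $\mu_n\to\delta_0$.

\section{Proofs}
The plan is as follows. Suppose that small singular values of one logarithmic scale contribute to \eqref{girko} on a set of $z$ of positive area. We show that $X$ is then nearly block triangular, and that both diagonal blocks contain large, nearly invertible principal submatrices. This is impossible for i.i.d. rows (Lemma \ref{irr}). A comparison of principal minors allows us to sum over all scales.

Growing the matrix through its principal minors is an idea from \cite{SSS1,SSS2}. Counts of singular values on dyadic logarithmic scales, averaged over $z$, also appear in \cite{BH}. Our averaging over the number of extra columns is a form of pinning (cf. \cite{CO}). Lemma \ref{irr} combines skeleton approximation \cite{GTZ} with an analogue of the fact that a random digraph is subcritical outside its giant component \cite{K}.

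Fix $a\ge2$, and let $z$ be uniform on the annulus $\{1/a\le|z|\le a\}$ and independent of $X$. Its law is denoted by $\mes$. Until the proof of Theorem \ref{t2}, the symbols $\p$ and $\e$ include $z$. Constants $C$ depend only on $a$ and $M$, and $\ep>0$ is sufficiently small in terms of $a$ and $M$. All bounds are uniform in the law of $x$. For $L\ge1$ put
\[\eta=e^{-L},\quad k=\ep n/L,\quad \rho=\ep^2,\quad\delta=\rho^{200},\quad r=\delta^{30},\quad\tau=\exp(-\delta^{-3}).\]

For a matrix $Y$, let $N_Y(\eta)$ count the eigenvalues of $Y^*Y$ in $[0,\eta^2]$, and let $\rk_\tau Y$ count the singular values that are at least $\tau$. For a row vector $t$, define
\[F_L(Y)=\log\det(YY^*+\eta^2),\qquad P_Y=\eta^2(Y^*Y+\eta^2)^{-1},\]
\[\|t\|_Y^2=tP_Yt^*=\sup_{u\ne0}\frac{|tu|^2}{|u|^2+\eta^{-2}|Yu|^2},\qquad \supp Y=\{j:(P_Y)_{jj}\ge\eta^{1/10}\}.\]
We write $e_j$ for the coordinate rows, $y_j$ for the rows of $Y$, and $Y^{(j)}$ for $Y$ without $y_j$.

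\begin{lemma}\label{basic}
$(1)$ If $q$ is a monic polynomial of degree $d\ge1$, then $\mes\{|q|\le t^d\}\le Ct$.

$(2)$ If $Y$ is a principal submatrix of $X-z$ on a fixed index set, then $\e(\sum_i|\log s_i(Y)|)^2\le Cn^2$. Hence $L\,\e N_Y(\eta)\le2\ep n+Cn\,\p(N_Y(\eta)\ge2k)^{1/2}$.

$(3)$ We have $\|y_j\|_Y\le\eta$. Deleting a row of $Y$ or adding a column does not decrease $\|t\|_Y$.

$(4)$ Adding a row $y$ changes $F_L(Y)$ by $\log(\eta^2+\|y\|_Y^2)$. Deleting a set $E$ of columns changes it by $\log\det(P_Y)_{EE}$.

$(5)$ If $j\in\supp Y^\top$, then $\eta^2+\|y_j\|^2_{Y^{(j)}}\le\eta^{1.9}$.
\end{lemma}
Part (1) holds because $|q(z)|^{-1/d}$ is at most the average of $|z-\lambda|^{-1}$ over the roots $\lambda$. Part (2) follows from (1), applied to $\det Y$, and from $2\sum\log_+s_i\le n\log(1+\|Y\|_\HS^2/n)$. Both parts also hold for $z$ uniform on a fixed disc. Part (3) follows from the variational formula, and (4) from Schur complements. By Cramer's rule and (4), $(P_{Y^\top})_{jj}=\eta^2/(\eta^2+\|y_j\|^2_{Y^{(j)}})$, which gives (5).

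Let $\pi$ be a uniform permutation independent of $(X,z)$. Let $Y_{m,s}$ be the submatrix of $X-z$ with rows $\pi(1),\ldots,\pi(m)$ and columns $\pi(1),\ldots,\pi(m+s)$. Its last $s$ columns are called free. Put $\Phi_L(m,s)=\e F_L(Y_{m,s})$ and $f_L(m)=\Phi_L(m,0)$. Adding a free column $c$ increases $F_L$ by at most $\log(1+|c|^2/\eta^2)$, and $\e|c|^2\le M$. Together with Lemma \ref{basic}, this gives
\begin{equation}\label{crude}
|\Phi_L(m,s)|\le Cn,\quad0\le\Phi_L(m,s)-\Phi_L(m,s-1)\le CL,\quad|f_L(m+1)-f_L(m)|\le CL.
\end{equation}
Comparing the contributions of each singular value, we also get
\begin{equation}\label{levels}
f_{2L}(m)-f_{L'}(m)\le2L'\,\e N_{Y_{m,0}}(e^{-L})+ne^{-2L}\quad\text{for }L'\ge2L.
\end{equation}
Theorem \ref{t1} will follow from the next two lemmas, which are proved below.

\begin{lemma}\label{single}
$(1)$ $\lim_{L\to\infty}\varlimsup_{n\to\infty}\sup(L/n)\,\e N_{X-z}(e^{-L})=0$, where the supremum is over all laws with $\e|x|^2\le M$.

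$(2)$ $\p(N_{X-z}(e^{-cn})\ge1)\to0$ for every $c>0$.
\end{lemma}

\begin{lemma}\label{step}
Let $\delta^{-3}\le L\le\ep^{15}n$ and $n/2\le m_1\le n$. Then there is $m$ such that $0\le m_1-m\le n/(\ep^6L)$ and $f_{4L}(m_1)\ge f_{2L}(m)-C\sqrt\ep\,n$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Fix $\ep$, then a large $L$, and let $n\to\infty$. Put $L_i=2^iL$, let $q$ be the largest index with $L_q\le\ep^{16}n$, and set $\ep_i=\ep(1+\min\{i,q-i\})^{-4}$. For small $\ep$ and large $L$, all pairs $(\ep_i,L_i)$ with $0\le i\le q$ satisfy the assumption of Lemma \ref{step}. Moreover,
\[\sum_i\sqrt{\ep_i}\le C\sqrt\ep\quad\text{and}\quad\sum_i(\ep_i^6L_i)^{-1}\le C/(\ep^6L)\le1/2.\]
Applying the lemma for $i=q,\ldots,0$, we find $m$ with
\[f_{4L_q}(n)\ge f_{2L}(m)-C\sqrt\ep\,n,\qquad0\le n-m\le Cn/(\ep^6L).\]

Let $L_*=\ep^7L$. Given $\pi$, the matrix $Y_{m,0}+z$ has i.i.d. rows satisfying (M). Thus \eqref{levels} and Lemma \ref{single}(1) give $f_{2L_*}(m)-f_{2L}(m)\le\ep n$ if $L$, and then $n$, is large. By \eqref{crude}, $f_{2L_*}(n)-f_{2L_*}(m)\le C\ep n$.

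By Lemma \ref{single}(2), all singular values of $X-z$ exceed $e^{-L_q}$ with probability $1-o(1)$. Using Lemma \ref{basic}(2) on the complementary event, we get $f_{4L_q}(n)=\e\log|\det(X-z)|^2+o(n)$. Altogether, with $\eta_*=e^{-2L_*}$,
\begin{equation}\label{goal}
\varlimsup_{n\to\infty}\e\int\log(1+\eta_*^2/s^2)\,\nu_{n,z}(ds)\le C\sqrt\ep.
\end{equation}
The integrand is at least $|\log s|$ for $s\le\eta_*^2$. This proves the theorem on the annulus. The disc $\{|z|<1/a\}$ contributes $O(1/a)$, with a constant depending only on $M$, by the Cauchy-Schwarz inequality and Lemma \ref{basic}(2) on the unit disc. It remains to let $a\to\infty$.
\end{proof}

We need two technical lemmas. A set $J$ of indices is {\it rich} for a square matrix $B$ if there is $R\subset J$ with
\[|R|\ge\rho n\quad\text{and}\quad\rk_\tau B_{RR}\ge|R|-\delta n.\]
It is {\it very rich} if the same holds with $(2\rho,\delta^2)$ in place of $(\rho,\delta)$. By interlacing, a very rich set remains rich after the deletion of at most $\delta n/2$ elements. Divide the annulus into at most $C/r^2$ {\it cells} of diameter at most $r$. Let $\Pi_W$ denote the orthogonal projection onto $W$.

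\begin{lemma}\label{poly}
Let $\delta^{-3}\le L\le\ep n$. Let $A$ be a nonrandom matrix with $N\le n$ columns, at least $N$ rows, and $\|A\|_\HS^2\le n/\ep$. Let $A_0$ be its top $N\times N$ block, and obtain $Y(z)$ from $A$ by subtracting $z$ on the diagonal of $A_0$. There are matrices $0<\Gamma(z)\le P_{Y(z)}$ with the following properties, where $|t|_z^2=t\Gamma(z)t^*$ and $|t|_z^\#$ is the supremum of $|t|_{z'}$ over the cell of $z$.

$(1)$ For each $t$, we have $|t|_z^\#\le e^{\delta^3L}|t|_z$ outside a set of measure at most $\delta^{20}$.

\noindent Outside a set of measure at most $2\delta$, every $z$ with $N_{Y(z)}(\eta)\ge k$ also satisfies $(2)$ and $(3)$.

$(2)$ Let $W$ be any subspace with $\tr(\Gamma(z')\Pi_{W^\perp})\le n\eta^{1/20}$ throughout the cell of $z$. Write the compression of $A_0$ to $W$ in any orthonormal basis. Then its full index set is very rich.

$(3)$ $\supp Y(z)$ contains all but at most $\delta^2n$ elements of a set that is very rich for $A_0$.
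\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{poly}]
Put $p=\lceil L/\delta^3\rceil$, $P=P_{Y(z)}$, and $d\omega=\pi^{-1}(1+|z|^2)^{-2}d^2z$. Equip the $\bC^N$-valued polynomials of degree at most $p$ with the squared norm
\[\int_\bC\big(|u(z)|^2+\eta^{-2}|Y(z)u(z)|^2\big)(1+|z|^2)^{-p-1}d\omega.\]
For an orthonormal basis $(u_\alpha)$, set
\[\Gamma(z)=(p+2)^{-1}(1+|z|^2)^{-p-1}\sum_\alpha u_\alpha(z)u_\alpha(z)^*.\]
For the same weight, scalar polynomials of degree at most $p+1$ have the reproducing kernel $(p+2)(1+z\bar w)^{p+1}$. Applying this to the coordinates of $u$ and $Yu$, we see that a polynomial of norm one satisfies $u(z)^*P^{-1}u(z)\le(p+2)(1+|z|^2)^{p+1}$. Since $\sum_\alpha|tu_\alpha(z)|^2$ is the maximum of $|tu(z)|^2$ over such $u$, we get $\Gamma\le P$. The basis has $N(p+1)$ elements. Therefore $\Delta=I-P^{-1/2}\Gamma P^{-1/2}$ satisfies
\begin{equation}\label{defect}
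0\le\Delta\le I,\qquad\int\tr\Delta\,d\omega=N/(p+2).
\end{equation}

For $t\ne0$ and independent standard complex Gaussians $g_\alpha$,
\[\log|t|_z^2=\e_g\log\Big|\sum_\alpha g_\alpha tu_\alpha(z)\Big|^2-(p+1)\log(1+|z|^2)+{\rm const}.\]
Moving $z$ by at most $r$ increases $\log|z-\lambda|$ by at most $r/|z-\lambda|$. Summing over the roots $\lambda$, we get $\e_z\log(|t|_z^\#/|t|_z)\le Cpr$. Markov's inequality gives (1).

Let $\mathcal G=\{z:N_{Y(z)}(\eta)\ge k,\ \tr\Delta\le k/4\}$. Discard the set where $\tr\Delta>k/4$, and the intersections of $\mathcal G$ with cells that have measure less than $r^3$. By \eqref{defect}, we discard measure at most $Cn/(pk)+Cr\le\delta$. Let $E$ be one of the remaining intersections, let $W$ be as in (2), and let $B$ be the matrix of the compression.

Take $z\in E$. Intersect the spectral subspace of $Y^*Y$ for $[0,\eta^2]$ with that of $\Delta$ for $[0,1/2]$, and let $U$ be the image of the intersection under $P^{1/2}$. Since $P\ge1/2$ on the first subspace,
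\[\dim U\ge k/2,\qquad\Gamma\ge\Pi_U/4,\qquad|(A_0-z)u|\le\eta|u|\quad(u\in U).\]
We have $\tr(\Pi_U\Pi_{W^\perp})\le4n\eta^{1/20}$ and $\|A_0-z\|^2_\HS\le4n/\ep$. Hence each of the inequalities
\[|\Pi_{W^\perp}u|^2\le\frac{32n}k\eta^{1/20}|u|^2,\qquad|(A_0-z)\Pi_{W^\perp}u|^2\le\frac{32n}{\ep k}|\Pi_{W^\perp}u|^2\]
holds on a subspace of $U$ of codimension at most $k/8$. Note that $n/(\ep k)\le L^3$. Testing $B-z$ on the vectors $\Pi_Wu$, we conclude that it has at least $k'=\lceil k/4\rceil$ singular values below $e^{-L/50}$.

Put $d=\lceil3\rho n\rceil$. We claim that there are sets $R,R'$ with
\begin{equation}\label{minor}
|R|=|R'|>d,\qquad|R\setminus R'|\le k',\qquad|\det B_{RR'}|\ge(2ae)^{-n}.
\end{equation}
Suppose not. Expand a minor of $I-B/z$ of order $\dim W$ or $\dim W-k'$ in minors of $B/z$. The terms of order greater than $d$ contribute at most $e^{-n}$. There are at most $(en/d)^d$ other terms, each bounded by $(a^2n/(\ep d))^{d/2}$ by the AM-GM inequality. So these minors of $I-B/z$ are at most $\ep^{-5d}$ in modulus.

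The same expansion gives $|\det(I-B/z)-z^{-d}q(z)|\le e^{-n}$ for a monic $q$ of degree $d$. By Lemma \ref{basic}(1), $|q(z)|\ge r^{4d}$ for some $z\in E$, and then $|\det(I-B/z)|\ge r^{5d}$. At this $z$, the product of all but the $k'$ smallest singular values of $I-B/z$ is at least $r^{5d}(e^{L/50}/a)^{k'}$. This product is the norm of a compound matrix, so it is at most $\binom n{k'}\ep^{-5d}\le\ep^{-8d}$. Thus $\ep n/200\le k'L/50\le C\ep^2\log(1/\ep)n$, a contradiction.

By \eqref{minor} and $\|B\|_\HS^2\le n/\ep$, at most $\delta^3(Cn+n/\ep)$ singular values of $B_{RR'}$ are below $\tau$. Since $k'\le\delta^3n$, the principal submatrix on $R\cap R'$ proves (2).

To get (3), apply (2) to the coordinate subspace on $\{j:(|e_j|_z^\#)^2\ge\eta^{1/20}\}$. By (1) and Markov's inequality, outside a set of measure $\delta$, all but $\delta^2n$ of these indices belong to $\supp Y(z)$.
\end{proof}

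\begin{lemma}\label{ir}\label{irr}
There is $\kappa=\kappa(\ep)>0$ such that, with probability $1-o(1)$, there are no disjoint sets $J,D$, both rich for $X$, with $|J\cup D|\ge(1-\delta)n$ and $\rk_\kappa X_{JD}\le\delta n$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{irr}]
Put $K=4\delta^{-1/2}$, $\kappa_1=\tau\delta$, and $\kappa=\kappa_1/(12K^2)$. Say that a vector $v$ {\it hits} a set $S$ if $|v_S|\ge\kappa_1$, and {\it misses} $S$ otherwise.

We use the dual set sparsification lemma of \cite{BDM}. It concerns real vectors with $\sum_{i=1}^Nv_iv_i^\top=I_d$ and $\sum_{i=1}^Nw_iw_i^\top=I_l$. For $d<h\le N$, it provides weights $s_i\ge0$, at most $h$ of them nonzero, such that
\[\sum s_iv_iv_i^\top\ge(1-\sqrt{d/h})^2\quad\text{and}\quad\sum s_iw_iw_i^\top\le(1+\sqrt{l/h})^2.\]
Take $(w_i)$ to be the standard basis and $h=\lceil8\delta n\rceil$, and separate real and imaginary parts. It follows that every subspace of $\bC^N$, $N\le n$, of dimension at most $\delta n$ admits a set $H$ with
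\begin{equation}\label{select}
|H|\le9\delta n\quad\text{and}\quad|u|\le K|u_H|\text{ for all $u$ in the subspace}.
\end{equation}

{\it Step 1: a closed set.} Suppose that $J,D$ exist. Write $X_{JD}=T+E$, where $T$ has rank at most $\delta n$ and $\|E\|\le\kappa$. Apply \eqref{select} to the column and row spaces of $T$ to get $H\subset J$ and $B\subset D$. For a row $v$, let $c(v)$ minimize $|v_B-cX_{HB}|^2+\kappa^2|c|^2$. Put $\tilde v=v-c(v)X_H$, where $X_H$ consists of the rows indexed by $H$.

For $j\in J$, we have $T_j=c_0T_H$ with $|c_0|\le K$. The minimized function is at most $5K^2\kappa^2$ at $c_0$. So $c=c(x_j)$ satisfies $|c|\le3K$ and $|(\tilde x_j)_B|\le3K\kappa$. Then $|E_j-cE_H|\le4K\kappa$, and $|T_j-cT_H|\le7K^2\kappa$ by the choice of $B$. Hence $\tilde x_j$ misses $D$.

Delete the indices in $H$, and let $m\ge(1-9\delta)n$ be the number of remaining indices. The matrix $\tilde X$ with rows $\tilde x_j$ differs from $X$ by rank at most $9\delta n$. So there are $R\subset J\setminus H$ and $R'\subset D$, of size at least $(\rho-9\delta)n$, with
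\[\rk_\tau\tilde X_{RR}\ge|R|-19\delta n,\qquad\rk_\tau\tilde X_{R'R'}\ge|R'|-19\delta n.\]
A matrix with $h$ rows of norm less than $\kappa_1$ has $\rk_\tau\le\delta^2h$. Therefore at most $20\delta n$ rows indexed by $R'$ miss $R'$. Starting from $R'$, keep adding indices of $D$ whose rows hit the current set. We obtain $S\subset D$ such that
\begin{equation}\label{closed}
|S\triangle S'|\le21\delta n,\quad\text{where }S'=\{j\notin H:\tilde x_j\text{ hits }S\}.
\end{equation}
Also $R\cap S=\emptyset$ and $\sigma:=|S|/m\in[\rho/2,1-\rho/2]$.

We will take a union bound over $H,B,S,S'$. Fix $H,B,\sigma$, and condition on $X_H$. The remaining rows of $\tilde X$, restricted to the remaining columns, are i.i.d. copies of some vector $v$.

{\it Step 2: rows that miss $S$ are sparse.} Put $\alpha_i=\min\{|v_i|^2/\kappa_1^2,1\}$ and $K_0=\rho^{-9}$. Consider functions $\beta_i(v)$ with
\[0\le\beta_i\le\alpha_i,\qquad\sum\beta_i=\min\Big\{K_0,\sum\alpha_i\Big\}.\]
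By weak compactness, we can choose them to minimize $\sum_i(\e\beta_i)^2$. The set $Z=\{i:\e\beta_i>\rho^{-13}/m\}$ has at most $\rho^4m$ elements. Call $v$ {\it dense} if $\sum_{i\notin Z}\beta_i=K_0$, and {\it sparse} otherwise. For sparse $v$, we have $\beta_i=\alpha_i$ off $Z$ a.s., since otherwise moving a little mass out of $Z$ would decrease the objective. In this case, $\mathcal N(v)=\{i\notin Z:|v_i|\ge\kappa_1\}$ satisfies
\begin{equation}\label{sparse}
|\mathcal N(v)|\le K_0,\qquad\sum_{i\notin Z\cup\mathcal N(v)}|v_i|^2\le K_0\kappa_1^2.
\end{equation}

Let $\mathcal E_S$ be the event that $v$ is sparse and $\mathcal N(v)\cap S=\emptyset$. Define
\[g_1(S)=\e\Big[\min\Big\{1,\Big(2-\sum_{i\in S\setminus Z}\beta_i\Big)_+\Big\};\,v\text{ is dense}\Big],\quad g_2(S)=\p(\mathcal E_S),\quad g_3(S)=\e[|\mathcal N(v)|;\mathcal E_S].\]
The probability that $v$ is dense and misses $S$ is at most $g_1$. Thus $q:=\p(v\text{ misses }S)\le g_1+g_2$.

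Let $Q$ be the law of a set that contains each index independently with probability $\sigma$, and let $\bar g_i$ be the $Q$-mean of $g_i$. Chebyshev's inequality and the bound $(1-\sigma)^d+d\sigma(1-\sigma)^{d-1}\le1$ give
\begin{equation}\label{means}
\bar g_1\le\frac4{\sigma K_0}\le8\rho^8,\qquad\bar g_2+\frac\sigma{1-\sigma}\bar g_3\le1.
\end{equation}
Adding an index to $S$ changes each $g_i$ by at most $\rho^{-22}/m$. By the bounded differences inequality, $g_i\le\bar g_i+\rho^8$ for all $i$, except with $Q$-probability at most $3\exp(-2\rho^{60}m)$.

For fixed $S,S'$ with $|S\triangle S'|\le21\delta n$, the probability that $S'$ is the set of hitting rows is
\[(1-q)^{|S'|}q^{m-|S'|}\le Q(\{S\})\exp\big(\sqrt\delta\,n-2m(1-q-|S'|/m)^2\big).\]
Here we used Pinsker's inequality and the continuity of binary entropy. The choices of $H,B,\sigma$, and of $S'$ given $S$, cost at most $\exp(\sqrt\delta\,n)$. Recall that $\sqrt\delta=\rho^{100}$. Up to an exponentially small probability, we may therefore assume that $g_i\le\bar g_i+\rho^8$ for all $i$ and $|q-1+\sigma|\le\rho^8$. Then $\bar g_2\ge1-\sigma-11\rho^8$, and \eqref{means} yields
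\begin{equation}\label{degree}
g_1/q\le\rho^6,\qquad g_3/q\le1+\rho^6.
\end{equation}

{\it Step 3: there is no large matching.} Fix such $S$ and condition on $S'$. The rows outside $S'$ are i.i.d. copies of $v$ conditioned to miss $S$. By \eqref{degree}, at most $\rho^4m$ of them are dense, except with probability at most $\exp(-\rho^4m)$.

Suppose that this holds and that $R$ exists. In $\tilde X_{RR}$, erase the rows in $S'$, the dense rows, the columns in $Z$, and all entries $(j,i)$ with $i\notin\mathcal N(\tilde x_j)$. By \eqref{closed} and \eqref{sparse}, the result has rank at least $|R|-3\rho^4m$. A nonzero term of a minor gives sets $R_1,R_2$ of the same size $t\ge\rho m/2$ and a bijection $\varphi:R_1\to R_2$ with
\[R_1\cap S'=\emptyset,\qquad|R_1\triangle R_2|\le6\rho^4m,\qquad\tilde x_j\text{ sparse and }\varphi(j)\in\mathcal N(\tilde x_j)\text{ for }j\in R_1.\]
Put $p_i=\p(v\text{ is sparse},\,i\in\mathcal N(v)\mid v\text{ misses }S)$, so that $\sum p_i\le1+\rho^6$. Given $R_2$, there are at most $\exp(\rho^3m)$ choices of $R_1$. By Maclaurin's inequality, the probability of such a matching is at most
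\[e^{\rho^3m}\sum_{t\ge\rho m/2}t!\sum_{|R_2|=t}\prod_{i\in R_2}p_i\le e^{\rho^3m}\sum_{t\ge\rho m/2}t!\binom mt\Big(\frac{1+\rho^6}m\Big)^t\le me^{-\rho^2m/10}.\]
The remaining part of the union bound is thus at most $e^{2\sqrt\delta n}(e^{-\rho^4n/2}+ne^{-\rho^2n/20})\to0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{single}]
Write $Y=X-z$ and $P=P_Y$. We will show that
\begin{equation}\label{rare}
\p(N_Y(\eta)\ge k)\le C\ep+o(1)
\end{equation}
when $L$ is fixed and large in terms of $\ep$, and when $L=\ep n$. The first case gives (1) by Lemma \ref{basic}(2). The second gives (2) on taking $\ep<c$ and letting $\ep\to0$. At the cost of probability $M\ep$, we may assume that $\|X\|_\HS^2\le n/\ep$.

Both cases use the following observation. Let $\Omega_j=\{v:\|v-ze_j\|_{Y^{(j)}}\le\eta^{0.9}\}$, which is independent of $x_j$. Call $j$ exceptional if $x_j\in\Omega_j$ but the law of $x$ gives $\Omega_j$ mass less than $\delta^3$. With probability at least $1-\delta$, there are at most $\delta^2n$ exceptional indices, and we assume this. Let $T$ be the set of nonexceptional elements of $\supp Y^\top$. By Lemma \ref{basic}(5), $\Omega_j$ has mass at least $\delta^3$ for $j\in T$. If $\Omega_i$ meets $\Omega_j$, then $\|e_i-e_j\|_Y\le2a\eta^{0.9}$. A maximal disjoint family of these sets shows that
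\begin{equation}\label{groups}
T\text{ splits into at most $\delta^{-3}$ groups, within which }\|e_i-e_j\|_Y\le4a\eta^{0.9}.
\end{equation}

{\it Case 1: $L$ is fixed.} Since $\sum_i|P_{ij}|^2\le1$, for each $j$ we have
\begin{equation}\label{far}
\|e_i-e_j\|_Y^2\ge P_{jj}-\eta^2\quad\text{for all but at most $4\eta^{-4}$ indices }i.
\end{equation}
By \eqref{groups}, the number of $j\in T$ with $P_{jj}\ge\eta$ is therefore bounded in $n$. By the pigeonhole principle, there is $h$ with $\eta\le h<he^{\delta L/2}\le\eta^{1/10}$ such that
\[J=\{j:P_{jj}\le h\}\quad\text{and}\quad D=\{j:P_{jj}\ge he^{\delta L/2}\}\]
cover all but $\delta n$ indices. Apply Lemma \ref{poly}(3) to $X$ and $X^\top$. Outside an event of probability $4\delta$, the inequality $N_Y(\eta)\ge k$ implies that both $J$ and $D$ are rich.

Round $\eta^2+P_{jj}$ up to an element $w_j$ of $\mathcal W=\{\eta^2e^i:i\in\mathbb Z,\ 0\le i\le2L+2\}$. Put $V=\diag(w_j)$ and $B=V^{-1}+X^*V^{-1}X$. We claim that, for large $n$,
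\begin{equation}\label{entropy}
\e\log\det(VB)\le Cn\log L.
\end{equation}
Now $\det(VB)=\det(I+\hat X^*\hat X)$ for $\hat X=V^{-1/2}XV^{1/2}$. Considering the block $\hat X_{JD}$, we get
\[\log\det(VB)\ge\rk_\kappa(X_{JD})\log(1+\kappa^2e^{\delta L/2}/6).\]
For large $L$, \eqref{entropy} thus gives $\rk_\kappa X_{JD}\le\delta n$ with probability at least $1-\ep$. Hence \eqref{rare} follows from Lemma \ref{irr}.

To prove \eqref{entropy}, write $x_j=\xi_{\sigma(j)}$, where $\xi_1,\ldots,\xi_n$ are i.i.d. and $\sigma$ is an independent uniform permutation. Let $u$ be conditionally complex Gaussian with covariance $P$. Denote by $\gamma_H$ the centred complex Gaussian density with covariance $H^{-1}$. Given $z$ and $(\xi_l)$, the pair $(\sigma,u)$ has density $p=\gamma_{P^{-1}}(u)/n!$.

For $b,b'\in\mathcal W^n$, let $B(b,b')=\diag(b)^{-1}+\sum_l\xi_l^*\xi_l/b'_l$. With $\psi(t)=\exp(-|t|^2/\eta^2)$, define
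\[q(\sigma,u)=|\mathcal W|^{-2n}\sum_{b,b'}\gamma_{B(b,b')}(u)\prod_j\frac{\psi(\xi_{\sigma(j)}u-zu_j)}{\sum_i\psi(\xi_{\sigma(j)}u-zu_i)}.\]
The sum of the last product over $\sigma$ is at most one. So $q$ has total mass at most one, and $\e\log(q/p)\le0$. Keep only a term with $B(b,b')=B$. Using $u^*P^{-1}u\ge|Yu|^2/\eta^2$ and $n!\ge(n/e)^n$, we obtain
\[\e\log\det B\le Cn\log L+\e\tr(BP)-\e\log\det P+\sum_j\e\log\Big(\frac1n\sum_i\psi(x_ju-zu_i)\Big).\]
We have $\tr(BP)\le Cn$, because $\|x_j\|_Y\le\eta+a\sqrt{P_{jj}}$. Also $-\e\log\det P\le2nL+Cn$. By \eqref{far} and $\|x_j-ze_j\|_Y\le\eta$,
\[\e_u\psi(x_ju-zu_i)=\frac{\eta^2}{\eta^2+\|x_j-ze_i\|_Y^2}\le\frac{C\eta^2}{w_j}\]
for all but $4\eta^{-4}$ indices $i$. For large $n$, Jensen's inequality bounds the $j$th term of the last sum by $C-2L-\e\log w_j$. This proves \eqref{entropy}.

{\it Case 2: $L=\ep n$ and $k=1$.} Put $\theta=e^{-\delta^3L}$, which is exponentially small in $n$. Let $\Gamma$ be given by Lemma \ref{poly} for $X$. For $0\le l\le\delta^{-3}/25$, set
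\[\eta_l=\eta^{0.8}\theta^{-10l}\le\eta^{0.4},\qquad J_l(z)=\big\{j:\#\{i:|e_i-e_j|_z^\#\le\eta_l\}\ge b_ln\big\}.\]
Here $b_0=\delta^5/2$, and $b_0>b_1>\ldots$ are positive constants to be chosen. The sets $J_l(z)$ increase with $l$ and are constant on cells. So, for each $X$, there is $l$ with $\e_z|J_{l+1}\setminus J_l|\le26\delta^3n$. Put $J=J_l$ and $Z=J_{l+1}\setminus J_l$, and let $D$ be the complement of $J_{l+1}$.

First consider $J$. Groups in \eqref{groups} with fewer than $\delta^5n$ elements contain at most $\delta^2n$ indices in total. Outside a set of $z$ of measure $\delta$, the bound in Lemma \ref{poly}(1) fails for at most $\delta^{19}n^2$ vectors $e_i-e_j$. Then all but $2\delta^2n$ elements of $T$ belong to $J_0\subset J$.

Next consider $D$. On each cell, choose a maximal set of centres in $J$ whose pairwise distances $|e_i-e_j|_z^\#$ exceed $2\eta_l$. There are at most $1/b_l$ centres. Split $J$ into classes, each within distance $2\eta_l$ of its centre. Let $W$ be the space of vectors that are constant on each class. Let $\Xi:\bC^n\to W$ replace every coordinate in a class by the coordinate at its centre. If $u$ is centred Gaussian with covariance $\Gamma(z)$, then
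\begin{equation}\label{classes}
\tr(\Gamma(z)\Pi_{W^\perp})\le\e_u|u-\Xi u|^2\le4n\eta_l^2.
\end{equation}
Apply Lemma \ref{poly}(2) to the basis of $W$ formed by the coordinate vectors off $J$ and the normalized class indicators. Apply also Lemma \ref{poly}(3) to $X^\top$. Since $\mes\{|Z|>\delta^2n\}\le26\delta$, we see that $N_Y(\eta)\ge1$ implies that $J$ and $D$ are rich and cover all but $\delta n$ indices, outside an event of probability $C\delta$. By Lemma \ref{irr}, it remains to show that the event
\begin{equation}\label{bad}
\|X\|_\HS^2\le n/\ep\quad\text{and}\quad\e_z\rk_\theta X_{J(z)D(z)}>\delta^2n
\end{equation}
has probability $o(1)$.

Fix $X$ satisfying \eqref{bad}. Put $\omega_j=1$ for $j\in J(z)$ and $\omega_j=\theta^4$ otherwise. For a set $H$ of rows, define
\[\Lambda_H(u)=|u|^2+\eta_l^{-2}\sum_{j\notin H}\omega_j|y_ju|^2,\qquad[t]_{H,z}^2=\sup_{0\ne u\in W}\frac{|tu|^2}{\Lambda_H(u)}.\]
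For the Gaussian vector in \eqref{classes}, we have $\e_u\Lambda_H(\Xi u)\le n^3$ when $n$ is large. Since $\Xi$ preserves the coordinates in $D$,
\begin{equation}\label{dominate}
|e_i-e_j|_z\le n^{3/2}[e_i-e_j]_{H,z}\quad\text{for }i,j\in D(z).
\end{equation}

Set $h_j=(1+\omega_j\eta_l^{-2}[y_j]^2_{H\cup\{j\},z})^{-1}$. By the Sherman-Morrison formula, $1-h_j=\omega_j\eta_l^{-2}[y_j]^2_{H,z}$ for $j\notin H$. Taking traces relative to $\Lambda_H$, we get
\[\sum_{j\notin H}(1-h_j)\le\dim W\le|D|+|Z|+1/b_l.\]
There is a subspace of $\bC^D\subset W$ of dimension at least $\rk_\theta X_{JD}-|H|$ on which $|X_{J\setminus H,D}u|\ge\theta|u|$. On this subspace, the terms with $j\in J\setminus H$ make up at least half of $\Lambda_H$. Hence $\sum_{j\in J\setminus H}(1-h_j)\ge(\rk_\theta X_{JD}-|H|)/2$, and so
\[\sum_{j\in D}h_j\ge\tfrac12\rk_\theta X_{JD}-2|H|-|Z|-1/b_l.\]
Include each index in $H$ independently with probability $\delta^2/20$. The mean of the right-hand side over $z$ and $H$ is at least $\delta^2n/4$. As $h_j$ does not depend on whether $j\in H$, some $H$ satisfies $\e_z\sum_{j\in H\cap D}h_j\ge\delta^4n/80$. For this $H$, put
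\[E_j(v)=\{z:j\in D(z),\ [v-ze_j]_{H,z}\le\eta_l/\theta^3\},\qquad I(v)=\{j\in H:\mes E_j(v)\ge\delta^5\}.\]
If $j\in H\cap D(z)$ and $z\notin E_j(x_j)$, then $h_j\le\theta^2$. It follows that
\begin{equation}\label{many}
j\in I(x_j)\quad\text{for at least $\delta^5n$ indices }j.
\end{equation}

On the other hand, fix any $v$. By the Cauchy-Schwarz inequality, at least $\delta^{10}|I(v)|^2/2$ ordered pairs $i,j\in I(v)$ have $\mes(E_i(v)\cap E_j(v))\ge\delta^{10}/2$. For each such pair, the intersection contains a point $z$ at which Lemma \ref{poly}(1) applies to $e_i-e_j$. By \eqref{dominate}, $|e_i-e_j|_z^\#\le\eta_{l+1}$ there. Since $j\in D(z)$, fewer than $b_{l+1}n$ indices $i$ can have this property for a given $j$ and a given cell. Therefore
\begin{equation}\label{few}
\sup_v|I(v)|\le Cb_{l+1}r^{-2}\delta^{-10}n.
\end{equation}

Now fix $l$, $H$, the set of indices in \eqref{many}, and, on each cell, the sets $J,D$ and the classes. There are at most $\exp(Cr^{-2}n\log(1/b_l))$ choices for each $l$. These data and the rows outside $H$ determine the function $I$. Condition on those rows. If \eqref{few} holds, its right-hand side bounds $\sum_j\p(j\in I(x))$. By independence and the AM-GM inequality, \eqref{many} then holds for the chosen indices with probability at most
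\[(Cb_{l+1}r^{-2}\delta^{-15})^{\delta^5n}.\]
Choose each $b_{l+1}$ sufficiently small in terms of $b_l$ and $\ep$. The union bound shows that \eqref{bad} has exponentially small probability.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{step}]
Put $S=\lceil\ep^{-12}\rceil$, so that $S\le L$, $SL\le\ep n$, and $2S\le k$. Let $S<s\le2S$ and $m+2S\le n$. Write $Y=Y_{m,s}$ and $P=P_Y$, with the free columns regarded as an unordered set. For a free index $i$ and an independent row $x$, restricted to the columns of $Y$, define
\[\zeta(x,i)=\log\frac{\eta^2+\|x-ze_i\|_Y^2}{P_{ii}}\ge-2L.\]
Take $i$ uniformly among the free indices. Given $Y$, the pair $(x,i)$ has the law of $(x_{\pi(m+1)},\pi(m+1))$. By Lemma \ref{basic}(4),
\begin{equation}\label{increment}
\e\zeta=\Phi_L(m+1,s-1)-\Phi_L(m,s-1).
\end{equation}

We first bound the negative part $\zeta_-$. If $i\ne i'$ and both $\zeta(x,i)$ and $\zeta(x,i')$ are at most $-t$, then $\|e_i-e_{i'}\|_Y^2\le4a^2e^{-t}\max\{P_{ii},P_{i'i'}\}$. For $E=\{i,i'\}$, this gives $\det P_{EE}\le4a^2e^{-t}P_{ii}P_{i'i'}$. Thus
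\[\min\{\zeta_-(x,i),\zeta_-(x,i')\}\le C+\log(P_{ii}P_{i'i'}/\det P_{EE}).\]
By Lemma \ref{basic}(4), the mean of the last logarithm over distinct free $i,i'$ is $g_{s-1}-g_s$, where $g_s=\Phi_L(m,s)-\Phi_L(m,s-1)$. Squaring the average of $\zeta_-(x,i)$ over $i$, we obtain
\[(\e\zeta_-)^2\le4L^2/s+2L(C+g_{s-1}-g_s).\]
Let a bar denote averaging over $S<s\le2S$. The differences telescope, and \eqref{crude} gives $\bar\e\zeta_-\le CL/\sqrt S\le C\ep^6L$. Let $\bar\Phi_L(m)$ be the average of $\Phi_L(m,s-1)$. Then
\begin{equation}\label{creation}
\bar\Phi_L(m+1)-\bar\Phi_L(m)\ge-C\ep^6L,\qquad|\bar\Phi_L(m)-f_L(m)|\le C\ep n.
\end{equation}
The same bounds hold with $4L$ in place of $L$.

Next we show that many small singular values force a large increment. Put $j=\pi(m+1)$, $j'=\pi(m+2)$, and $p_{m+2}=\p(N_{Y_{m+2,0}}(\eta)\ge2k)$. On the event defining $p_{m+2}$, interlacing gives $N_{Y_{m+1,s-1}^\top}(\eta)\ge k$. On $\{\|X\|_\HS^2\le n/\ep\}$, apply Lemma \ref{poly}(3) first to $Y_{m+2,0}$ and then to $Y_{m+1,s-1}^\top$. The index $j'$ is uniform among the columns of the first matrix. Given $j'$ and the index sets, $j$ is uniform among the columns of the second. Hence the event
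\[\mathcal E=\{j'\in\supp Y_{m+2,0},\ j\in\supp Y_{m+1,s-1}^\top\}\]
has probability at least $\rho(\rho(p_{m+2}-M\ep-2\delta)-2\delta)\ge\rho^2(p_{m+2}-C\ep)$.

On $\mathcal E$, parts (3) and (5) of Lemma \ref{basic} give
\[\|x_{j'}\|_Y\ge\|x_{j'}\|_{Y_{m+2,0}}\ge\eta^{1/20}/a-\eta,\qquad\eta^2+\|x_j-ze_j\|_Y^2\le\eta^{1.9}.\]
If $P_{jj}\ge\eta$, then $\zeta(x_j,j)\le-0.9L$. If $P_{jj}<\eta$, then $\zeta(x_{j'},j)\ge L/2$. Given $Y$, both $(x_j,j)$ and $(x_{j'},j)$ have the law of $(x,i)$. So $\p(\mathcal E)\le2\e|\zeta|/L$. Since $|\zeta|=\zeta+2\zeta_-$, relation \eqref{increment} yields
\[\ep^4(p_{m+2}-C\ep)\le\frac2L\big(\bar\Phi_L(m+1)-\bar\Phi_L(m)\big)+C\ep^6.\]

Average this over $T=\lceil n/(\ep^5L)\rceil$ consecutive values of $m$ ending at $m_1-2S-2$. Since $|\bar\Phi_L|\le Cn$, there is $m\in[m_1-2S-T,m_1-2S]$ with $p_m\le C\ep$. By Lemma \ref{basic}(2) and \eqref{levels},
\[f_{4L}(m)\ge f_{2L}(m)-C\sqrt\ep\,n.\]
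Finally, use \eqref{creation} at level $4L$ between $m$ and $m_1-2S$, and \eqref{crude} for the last $2S$ steps. This gives $f_{4L}(m_1)\ge f_{4L}(m)-C\ep n$. Since $2S+T\le n/(\ep^6L)$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
From now on, $z$ is nonrandom. Let $U_n(z)$ be the quantity in \eqref{girko}, and put
\[U_{n,\eta}(z)=\frac12\int\log(s^2+\eta^2)\,\nu_{n,z}(ds).\]
For fixed $\eta$, Lemma \ref{basic}(4) and the Efron-Stein inequality show that $U_{n,\eta}(z)$ has variance $O(1/n)$, locally uniformly in $z$. Combine this with \eqref{goal}, treating a neighbourhood of $z=0$ as before. For compact $K$, we get
\begin{equation}\label{potential}
\lim_{\eta\to0}\varlimsup_{n\to\infty}\e\int_K|U_n-\e U_{n,\eta}|\,d^2z=0.
\end{equation}
By (M), the measures $\e\nu_{n,z}$ have second moments that are locally bounded in $z$, uniformly in $n$. By Weyl's inequality, the second moments of $\e\mu_n$ are at most $M$. Recall also that $2\pi\int\varphi\,d\mu_n=\int U_n\,\Delta\varphi\,d^2z$ for smooth compactly supported $\varphi$, where $\Delta$ is the Laplacian.

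Under the assumption of (2), $\e U_{n,\eta}-\e U'_{n,\eta}\to0$ in $L^1_{\rm loc}$. So (2) follows from \eqref{potential} and tightness.

Under the assumption of (1), $\e U_{n,\eta}$ converges in $L^1_{\rm loc}$ to $\frac12\int\log(s^2+\eta^2)\,\nu_z(ds)$. As $\eta\to0$, these functions decrease to $U(z)=\int\log s\,\nu_z(ds)$, which is locally integrable by Lemma \ref{basic}(2). By \eqref{potential}, $\e\int_K|U_n-U|\,d^2z\to0$. Hence $\mu_n$ converges in probability to the probability measure $\mu=\Delta U/(2\pi)$. The second moment bound shows that the potentials of $\e\mu_n$ converge in $L^1_{\rm loc}$ to that of $\mu$. The latter therefore equals $U$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p}]
Fix $z$ and $\eta$, and replace the rows of $X$ by the Gaussian rows one at a time. By Lemma \ref{basic}(4), the $j$th replacement changes $F_L$ by
\[\log\big(\eta^2+(x'-ze_j)P(x'-ze_j)^*\big)-\log\big(\eta^2+(x-ze_j)P(x-ze_j)^*\big),\]
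where $0\le P\le I$ is independent of the two rows $x,x'$. Both rows satisfy (A). Since (A) concerns all sequences of matrices, it holds uniformly over matrices of norm at most one. Applying it to $P$ and $Pe_j^*e_jP$, we see that both quadratic forms equal
\[\tr(\Sigma_nP)/n+|z|^2P_{jj}+o(1)\]
in probability, uniformly in $j$. The logarithms are uniformly integrable by (M). Thus $\e U_{n,\eta}-\e U'_{n,\eta}\to0$, and \eqref{potential} gives the first assertion. The second follows from the circular law for Gaussian matrices (see \cite{BC}).
\end{proof}

\end{document}
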